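\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}

\title{Regularized Exp, Cosh and Sinh Regression without a Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the exponential unit in attention, Li, Song and Zhou studied the
problem of minimizing $0.5\|f(Ax)-b\|_2^2+0.5\|\diag(w)Ax\|_2^2$, where
$A\in\R^{n\times d}$ and $f$ is $\exp$, $\cosh$ or $\sinh$. Their algorithm runs
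in input sparsity time, but it must start extremely close to the optimum $x^*$.
From a general point $x_0$ with $\|A(x_0-x^*)\|_2\le\rho$, ball acceleration
takes $\wt O(\rho^{2/3}(\nnz(A)+d^\omega))$ time, where $\omega$ is the matrix
multiplication exponent.

For every fixed $\eta>0$, we give a high-accuracy algorithm that starts anywhere
and runs in time
\[
\wt O\big(\nnz(A)+d^\omega+\rho^{2/3+\eta}(\nnz(A)^{2/3}d^{1/3}+d^2+d^{\omega-1/3})\big).
\]
Up to logarithmic factors, the theorem of Li, Song and Zhou is the case $\rho=1$.
Under their condition $w_i^2\ge0.5b_i^2+1$ one can always take $\rho=2\sqrt n$.
For tall matrices the time is then $\wt O(n^\eta\nnz(A)^{2/3}(nd)^{1/3})$, which
for sparse $A$ is polynomially below the interior point bounds $nd$ and
$\sqrt d\,\nnz(A)$. We also replace the constant $0.5$ in the weight condition by
any constant above $1/8$, the threshold for convexity.
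\end{abstract}

\tableofcontents

\section{Introduction}

Large language models are built from attention layers \cite{vsp17}, and an
attention layer applies the exponential function to a table of inner products.
To isolate the optimization question behind this operation, Li, Song and Zhou
\cite{lsz23} removed the normalization, kept one column and added a regularizer.
The resulting problem is
\begin{align}\label{eq:problem}
\min_{x\in\R^d}\ 0.5\|f(Ax)-b\|_2^2+0.5\|\diag(w)Ax\|_2^2,
\qquad f\in\{\exp,\cosh,\sinh\}.
\end{align}

Their main theorem assumes that $\|A\|,\|b\|_2,\|x^*\|_2\le R$ and that
$w_i^2>0.5b_i^2+1+l/\sigma_{\min}(A)^2$ for a parameter $l>0$. (Its formal version
adjusts the additive terms for each $f$.) It states that an approximate Newton
method converges linearly at a cost of $\wt O(\nnz(A)+d^\omega)$ per step,
provided that
\begin{align}\label{eq:warm}
\|x_0-x^*\|_2\le 0.1\,l\cdot n^{-1/2}e^{-6R^2}.
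\end{align}
No procedure for finding such a point is given. General convex optimization
methods do not need one, but the fastest of them either read $A$ polynomially
many times or treat $A$ as dense. We remove Eq.~\eqref{eq:warm} at a lower cost,
by arranging that most Newton steps read only a small part of $A$.

\subsection{Our Results}

Throughout, $c_f=0,1,-1$ for $f=\exp,\cosh,\sinh$ respectively, and
\[
N:=\nnz(A),\qquad \Lambda:=N^{2/3}d^{1/3}+d^2+d^{\omega-1/3}.
\]

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Fix constants $\gamma,\eta\in(0,1)$. Suppose that $A$ has full column rank and
that, for some $\mu>0$,
\[
w_i^2\ge(1/8+\gamma)b_i^2+c_f+\mu\qquad\text{for all }i\in[n].
\]
Let $x^*$ solve Eq.~\eqref{eq:problem}. Given any $x_0$ and any
$\rho\ge\max\{1,\|A(x_0-x^*)\|_2\}$, Algorithm~\ref{alg:main} takes total time
\[
\wt O(N+d^\omega+\rho^{2/3+\eta}\Lambda)+O((N+d^2)\log(1/\epsilon))
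\]
and returns $\wt x$ with $\|A(\wt x-x^*)\|_2\le\epsilon$, with probability at
least $1-\delta$.

For $x_0=0$ we may take $\rho=R^2$ if $\|A\|,\|x^*\|_2\le R$ with $R\ge1$. We may
also take $\rho=2\sqrt n$, whatever $R$ is, if $w_i^2\ge0.5b_i^2+1$ for all $i$.
\end{theorem}

\begin{algorithm}[!ht]
\caption{The main algorithm. \textsc{Prox} is given in Algorithm~\ref{alg:rec}.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{GlobalRegression}{$A,b,w,x_0,\rho,\epsilon,\delta$}
\State Let $L$ be the $(K,\mu,\beta)$-stable loss of Lemma~\ref{lem:stable}
\State Compute $M$ with $A^\top A\preceq M\preceq4A^\top A$ \Comment{Fact~\ref{fac:tools}}
\State $x\gets\textsc{Prox}(L,\ x_0,\ \mu/(100\rho^2),\ 2\rho,\ 2\rho)$ \Comment{Global phase}
\State Compute $P$ within a factor $2$ of $(\nabla^2L(x))^{-1}$ \Comment{Fact~\ref{fac:tools}}
\For{$O(\log(1/\epsilon))$ steps}
\State $x\gets x-P\nabla L(x)/(2K)$ \Comment{Local phase}
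\EndFor
\State \Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The theorem compares with earlier bounds as follows (see also Table~\ref{tab:compare}).
\begin{itemize}
\item The hypotheses of \cite{lsz23} allow $\rho=1$ (Theorem~\ref{thm:formal},
Part 3). Our time stays $\wt O(N+d^\omega)$ far beyond that case. For instance, if
$N\ge d^3$ it does so from $x_0=0$ whenever $R^{4+6\eta}\le N/d$.
\item Ball acceleration \cite{cjj20} pays $N+d^\omega$ for each of its
$\wt O(\rho^{2/3})$ steps. Apart from the factor $\rho^\eta$, we pay $\Lambda$
instead. Since $N^{2/3}d^{2/3}\le N+d^2$, this is always smaller by a factor
$\Omega(d^{\min\{1/3,\omega-2\}})$. For $N\ge d^3$ the factor is $\Omega((N/d)^{1/3})$.
\item Let $w_i^2\ge0.5b_i^2+1$ and $N\ge d^3$, and let the rows have $\bar s$
nonzeros on average. Our time is $\wt O(n^{1+\eta}\bar s^{2/3}d^{1/3})$ for every
$R$. If $n=\poly(d)$ and $\bar s\le d^{1-\Omega(1)}$, this is polynomially below
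both $nd$ and $\sqrt d\,N$ for small $\eta$.
\end{itemize}

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Start & Time & Example\\ \hline
\cite{lsz23} & Eq.~\eqref{eq:warm} & $N+d^\omega$ & ---\\
\cite{cjj20} & any & $\rho^{2/3}(N+d^\omega)$ & $d^{4.5}$\\
\cite{env25}, per trust region step & any & $d^{1/3}(N+d^\omega)$ & $d^{23/6}$\\
\cite{lpt25} & any & $nd+d^6\sqrt n$ & $d^{7.5}$\\
\cite{ls15}$^\dagger$ & any & $\sqrt d\,(N+d^2)$ & $d^4$\\
\cite{bll21}$^\dagger$ & any & $nd+d^{2.5}$ & $d^4$\\
Theorem~\ref{thm:informal} & any & $N+d^\omega+\rho^{2/3+\eta}\Lambda$ & $d^{11/3+O(\eta)}$\\ \hline
\end{tabular}
\caption{Running times without logarithmic factors. The example has $n=d^3$,
$N=d^{3.5}$ and $\rho=2\sqrt n$. Bounds marked $\dagger$ are stated for linear
programs and are included as benchmarks.}\label{tab:compare}
\end{table}

We do not obtain $\wt O(N+d^\omega)$ time for all $\rho$. Interior point methods
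can still be faster when $A$ is nearly square, when its rows have at most two
nonzeros, or when tiny weights force $\rho\gg\sqrt n$. Like \cite{lsz23}, we count
exact arithmetic operations.

The algorithm rests on one observation. A step $h$ with $\|Ah\|_2\le r$ changes
the curvature of at most $r^2$ rows by more than a constant factor. We show that
the gradient and the inverse Hessian can be carried across such a step, to the
accuracy we need, in time about $r^{2/3}\Lambda$. An accelerated proximal method
then splits a problem of radius $r$ into much smaller problems whose radii satisfy
$\sum_jr_j^{2/3}=\wt O(r^{2/3})$. We apply it recursively, so each of the
$O(1/\eta)$ levels costs about $\rho^{2/3}\Lambda$. The main difficulty is that
the curvature may collapse inside a subproblem, which magnifies any error in the
gradient it was given. Lemma~\ref{lem:gradient} controls that error in all
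directions and at all distances.

\subsection{Related Work}

\paragraph{Regression inspired by attention.}
The approach of \cite{lsz23} was extended to softmax regression \cite{dls23} and
to rescaled hyperbolic regression \cite{gsy23}. These results also assume a good
initial point.

\paragraph{Input sparsity time algorithms.}
Least squares can be solved in $\wt O(N+d^\omega)$ time \cite{cw13,clm15}, and
\cite{jlls24} extends sparsification to a class of losses that does not include
exponential growth. Our row sampler, a tree of sketches followed by a rejection
step, follows \cite{bll21}. Passing leverage scores along a chain of nearby
matrices is an idea from \cite{klm14}.

\paragraph{Newton method and acceleration.}
Global analyses based on a stable Hessian appear in \cite{b10,ksj18}, and
\cite{abs21,env25} give methods based on width reduction and $\ell_\infty$ trust
regions. We use the accelerated proximal point method of \cite{g92} with the
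movement bound of \cite{ms13}. The exponent $2/3$ is due to \cite{cjj20}. The work
closest to ours in technique is \cite{cjjs24}. It uses sketches and rejection
sampling to enlarge the balls in ball acceleration, and it reaches a similar
balance of exponents for matrix games, with a running time polynomial in
$1/\epsilon$. Acceleration is combined with inverse maintenance for
$\ell_\infty$ regression in \cite{ajk24}.

\paragraph{Interior point methods.}
Besides the bounds in Table~\ref{tab:compare}, time close to $n^\omega$ is known
for linear programs \cite{cls19,jkz26} and for empirical risk minimization
\cite{lsz19}. Time $\wt O(n+d\sqrt n)$ is known for two-sparse rows \cite{jlsz26}.
From this literature we borrow low-rank inverse updates \cite{ls15,cls19} and the
idea of sampling rows by squared step size plus leverage score \cite{bln20,bll21}.
Estimating a difference of gradients is the variance reduction of \cite{jz13}. To
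our knowledge, the recursion, the error bound that makes it work and the resulting
running time are new.

\paragraph{Roadmap.}
Section~\ref{sec:preli} fixes notation and defines stable losses.
Section~\ref{sec:loss} shows that Eq.~\eqref{eq:problem} reduces to a stable loss.
Section~\ref{sec:approx} maintains Hessians and gradients in sublinear time.
Section~\ref{sec:newton} analyzes the recursion and proves the main result.

\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notation} lists notation, Section~\ref{sec:tools} states the
known results we use, and Section~\ref{sec:models} introduces the functions that
the algorithm minimizes.

\subsection{Notations}\label{sec:notation}

The matrix $A\in\R^{n\times d}$ has full column rank and nonzero rows $a_i^\top$,
so $N\ge n\ge d$. We let $\omega\in(2,8/3]$ be any constant for which $d\times d$
matrices can be multiplied in $O(d^\omega)$ time. Arithmetic, square roots, $\exp$,
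$\log$, and uniform or Gaussian samples have unit cost.

For positive semidefinite matrices, $X\approx_CY$ means $Y/C\preceq X\preceq CY$.
For nonnegative numbers and vectors it has the entrywise meaning. For
$v\in\R^n_{>0}$ we write
\[
H(v):=A^\top\diag(v)A,\qquad \tau_i(v):=v_i\,a_i^\top H(v)^{-1}a_i .
\]
The leverage scores $\tau_i(v)$ lie in $(0,1]$ and sum to $d$.

With $K,\mu,\beta$ as in Definition~\ref{def:stable}, put
$\cL:=\log(n\rho\beta/(\mu\delta))$. Constants may depend on $K$, $\gamma$ and
$\eta$. In theorems and proofs, $\wt O$ hides a factor $\cL^{O(1)}$, whose exponent
depends on $\eta$. In the informal comparisons above it also hides
$\log(1/\epsilon)$. ``With high probability'' (w.h.p.) means with probability at
least $1-e^{-c\cL}$, where $c$ can be made any constant by enlarging the constants
in the sample sizes.

\subsection{Standard Randomized Tools}\label{sec:tools}

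\begin{fact}\label{fac:tools}
Each of the following holds w.h.p., where $c$ is a large enough constant.
\begin{itemize}
\item Part 1 (sparsification \cite{clm15}). Given $v\in\R^n_{>0}$, in
$\wt O(N+d^\omega)$ time we can compute $B$ with $O(d\cL)$ rows and
$B^\top B\approx_2H(v)$.
\item Part 2 (matrix Chernoff \cite{t12}). Make $m$ independent draws from
$[n]\cup\{\bot\}$, where $i$ has probability $q_i$ and $mq_i\ge c\cL\tau_i(v)$.
Give $B$ one row $\sqrt{v_i/(mq_i)}\,a_i^\top$ for each draw $i\ne\bot$. Then
$B^\top B\approx_2H(v)$.
\item Part 3 (Johnson--Lindenstrauss). Let $\alpha\in(0,1)$, and let $G$ have
$k\ge c\cL/\alpha^2$ rows of independent $\mathcal N(0,1/k)$ entries. For a fixed
matrix $X$, we have $\|GX\|_F^2\approx_{e^\alpha}\|X\|_F^2$.
\item Part 4 (Bernstein \cite{t12}). Let $X_j$ be independent centered random
vectors of dimension at most $d$, with $\|X_j\|_2\le a$ and
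$\sum_j\mathbb E\|X_j\|_2^2\le\sigma^2$. Then
$\|\sum_jX_j\|_2\le c(\sigma\sqrt{\cL}+a\cL)$.
\end{itemize}
\end{fact}

Using Part 1, we compute once a $d\times d$ matrix $M$ with
$A^\top A\preceq M\preceq4A^\top A$. We write $\|h\|_M:=(h^\top Mh)^{1/2}$.

\subsection{Stable Losses and the Regularization Term}\label{sec:models}

\begin{definition}[Stable loss]\label{def:stable}
A function $L(x)=\sum_{i=1}^n\phi_i(a_i^\top x)$ is $(K,\mu,\beta)$-stable if each
$\phi_i$ is twice continuously differentiable, $\phi_i'$ and $\phi_i''$ can be
evaluated in $O(1)$ time, and
\begin{itemize}
\item $0<\mu\le\phi_i''(t)\le\beta$ for all $t$;
\item $\phi_i''(t)\approx_K\phi_i''(t')$ whenever $|t-t'|\le1$.
\end{itemize}
\end{definition}

\begin{definition}[Model]
Fix a stable $L$ and let $\lambda\ge0$. A function $F$ is a $\lambda$-model if
$F-L$ is a polynomial of degree at most two with Hessian $\lambda M$. We write
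$x_F$ for its minimizer, and set
\[
\gap_F(x):=F(x)-F(x_F),\qquad
\Psi_x(h):=\sum_{i=1}^n\phi_i''(a_i^\top x)\min\{(a_i^\top h)^2,1\}.
\]
\end{definition}

A $\lambda$-model satisfies $\lambda M\preceq\nabla^2F\preceq(\beta+\lambda)M$, so
$\gap_F(x)\ge\frac\lambda2\|x-x_F\|_M^2$. Up to an additive constant, it is
determined by $\lambda$ and its gradient $g$ at one point $z$, because
\begin{align}\label{eq:model}
\nabla F(x)=g+(\nabla L(x)-\nabla L(z))+\lambda M(x-z).
\end{align}

\begin{lemma}[Growth]\label{lem:growth}
For a $\lambda$-model $F$ and all $x,h\in\R^d$,
\[
\Psi_x(h)+\lambda\|h\|_M^2\le4K(\gap_F(x)+\gap_F(x+h)).
\]
\end{lemma}
\begin{proof}
Let $t,t'\in\R$ and $m=\min\{|t'|,1\}$. Then
\[
\phi_i(t)+\phi_i(t+t')-2\phi_i(t+t'/2)
=\int_0^{|t'|}\min\{u,|t'|-u\}\,\phi_i''(t+u\,\mathrm{sign}(t'))\,\mathrm du
\ge\frac{\phi_i''(t)m^2}{4K},
\]
where the inequality keeps only $u\le m$ and uses stability. Summing over the rows
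and adding the quadratic part gives
\[
F(x)+F(x+h)-2F(x+h/2)\ge\Psi_x(h)/(4K)+\lambda\|h\|_M^2/4 .
\]
The left side is at most $\gap_F(x)+\gap_F(x+h)$, and $K\ge1$.
\end{proof}

\section{Exp, Cosh and Sinh Regression}\label{sec:loss}

We treat the three functions together. Section~\ref{sec:derivatives} computes
derivatives and Section~\ref{sec:pd} proves convexity. Section~\ref{sec:radius}
bounds the optimum and Section~\ref{sec:stable} proves stability.

\subsection{Definition, Gradient and Hessian}\label{sec:derivatives}

\begin{definition}\label{def:admissible}
Let $\varphi_i(t):=0.5(f(t)-b_i)^2+0.5w_i^2t^2$, so that the objective in
Eq.~\eqref{eq:problem} is $\sum_i\varphi_i(a_i^\top x)$. For $\gamma,\mu>0$, the
weights are $(\gamma,\mu)$-admissible if $w_i^2\ge(1/8+\gamma)b_i^2+c_f+\mu$ for
all $i\in[n]$.
\end{definition}

Each of the three functions satisfies $f''=f$ and $(f')^2=f^2-c_f$. Therefore
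\begin{align}\label{eq:derivatives}
\varphi_i'(t)=(f(t)-b_i)f'(t)+w_i^2t,\qquad
\varphi_i''(t)=2f(t)^2-b_if(t)+w_i^2-c_f .
\end{align}

\subsection{Hessian is Positive Definite}\label{sec:pd}

\begin{lemma}\label{lem:pd}
For $(\gamma,\mu)$-admissible weights, $\varphi_i''(t)\ge\gamma b_i^2+\mu$ for all
$t$. In particular, Eq.~\eqref{eq:problem} has a unique minimizer $x^*$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:derivatives},
$\varphi_i''(t)=2(f(t)-b_i/4)^2+w_i^2-c_f-b_i^2/8$.
\end{proof}

The constant $1/8$ cannot be lowered. If $b_i\ge4$, each $f$ takes the value
$b_i/4$, so $\varphi_i$ is not convex when $w_i^2<b_i^2/8+c_f$.

\subsection{Optimal Solution is Bounded}\label{sec:radius}

\begin{lemma}\label{lem:radius}
For $(\gamma,\mu)$-admissible weights, the following hold.
\begin{itemize}
\item Part 1. $\|Ax^*\|_2\le(\sqrt n+\|b\|_2)/\mu$.
\item Part 2. If also $w_i^2\ge0.5b_i^2+1$ for all $i$, then $\|Ax^*\|_2\le2\sqrt n$.
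\end{itemize}
\end{lemma}
\begin{proof}
Let $t=Ax^*$ and $m_i=\gamma b_i^2+\mu$. Optimality gives
$\sum_it_i\varphi_i'(t_i)=0$. Hence
\[
\sum_im_it_i^2\le\sum_it_i(\varphi_i'(t_i)-\varphi_i'(0))\le\sum_i|t_i|(1+|b_i|),
\]
where the first step uses Lemma~\ref{lem:pd} and the second uses
$|\varphi_i'(0)|\le1+|b_i|$. By Cauchy--Schwarz,
\begin{align}\label{eq:radius}
\mu\|t\|_2^2\le\sum_im_it_i^2\le\sum_i(1+|b_i|)^2/m_i .
\end{align}

{\bf Proof of Part 1.} Use $m_i\ge\mu$ in Eq.~\eqref{eq:radius}.

{\bf Proof of Part 2.} For $\exp$ and $\sinh$ the weights are $(3/8,1)$-admissible.
For these parameters $(1+|b_i|)^2\le(1+8/3)m_i$, so $\|t\|_2^2\le4n$. For $\cosh$
the objective is even and strictly convex, so $x^*=0$.
\end{proof}

The last sentence shows that the convex $\cosh$ problem is trivial. We keep it in
the statements only to match \cite{lsz23}.

\subsection{Hessian is Stable}\label{sec:stable}

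\begin{lemma}\label{lem:stable}
Let the weights be $(\gamma,\mu)$-admissible, and put
\begin{itemize}
\item $\vartheta:=(1+8\gamma)^{-1/2}$ and $K:=e^2(1+\vartheta)/(1-\vartheta)$;
\item $Z:=\sqrt n+2\|b\|_2$ and $\beta:=3Z^2+\|w\|_\infty^2+1$.
\end{itemize}
Then there is an explicit $(K,\mu,\beta)$-stable loss $L$ whose minimizer is $x^*$.
\end{lemma}
\begin{proof}
Let $q:=2f^2+w_i^2-c_f=f^2+(f')^2+w_i^2$. Since $|q'|=4|ff'|\le2q$, the function
$q$ changes by a factor of at most $e^2$ on a unit interval. By AM--GM,
\[
q\ge2f^2+(1+8\gamma)b_i^2/8\ge|b_if|/\vartheta .
\]
So $\varphi_i''=q-b_if$ lies in $[(1-\vartheta)q,(1+\vartheta)q]$, and it changes
by a factor of at most $K$ on a unit interval.

It remains to cap the curvature. Comparing $x^*$ with $0$ gives
$\|f(Ax^*)-b\|_2\le\sqrt n+\|b\|_2$. Thus every $a_i^\top x^*$ lies in the closed
interval $J:=\{t:|f(t)|\le Z\}$, on which $\varphi_i''\le\beta$. Let $\phi_i$ equal
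$\varphi_i$ on $J$, and extend it past each finite endpoint by its second-order
Taylor polynomial there. Then $\phi_i''(t)$ is the value of $\varphi_i''$ at the
point of $J$ nearest to $t$. Hence $L(x)=\sum_i\phi_i(a_i^\top x)$ is stable, and
$\nabla L(x^*)=0$.
\end{proof}

\section{Approximation of Hessian and Gradient}\label{sec:approx}

From now on $L$ is any $(K,\mu,\beta)$-stable loss. Section~\ref{sec:sampler} gives
a row sampler. Section~\ref{sec:hessian} uses it to update an approximate inverse
Hessian. Section~\ref{sec:state} defines the data kept at a point, and
Section~\ref{sec:gradient} estimates gradients.

\subsection{Row Sampler}\label{sec:sampler}

The next lemma is a variant of the sampler in \cite{bll21}. We prove it in the form
we need.

\begin{lemma}\label{lem:sampler}
There is a data structure that stores $v\in\R^n_{\ge0}$, is built in $\wt O(N)$
time, and supports two operations.
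\begin{itemize}
\item Change one weight $v_i$, in $\wt O(\nnz(a_i))$ time.
\item $\textsc{Draw}(Y,W)$, in $\wt O(d)$ time. Here $Y$ has $d$ rows and $O(\cL)$
columns, and the numbers $\pi_i:=v_i\|Y^\top a_i\|_2^2$ sum to at most $W$.
\end{itemize}
Consider any adaptive sequence of $e^{O(\cL)}$ operations. The answers can be
coupled to agree w.h.p.\ with those of an ideal sampler, which uses fresh
randomness to return $i$ with probability exactly $\pi_i/(2W)$ and $\bot$ otherwise.
\end{lemma}
\begin{proof}
Take a balanced binary tree with leaves $[n]$ and height $h$. Let $G$ be as in
Fact~\ref{fac:tools}, Part 3, with $\alpha=1/(4h+4)$ and columns $G_1,\dots,G_n$.
The node with leaf set $I$ stores $X_I:=\sum_{i\in I}\sqrt{v_i}\,G_ia_i^\top$,
keeping only the columns that meet the support of some $a_i$ with $i\in I$. This
gives the building and update times.

Call a query accurate if $\|X_IY\|_F^2\approx_{e^\alpha}\sum_{i\in I}\pi_i$ at
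every node. To draw, return $\bot$ if $X_{[n]}Y=0$. Otherwise walk down from the
root, choosing each child with probability proportional to $\|X_IY\|_F^2$. We know
the probability $p_i$ of the path to the leaf $i$ that we reach. For an accurate
query,
\[
p_i\ge e^{-2\alpha h}\pi_i\Big/\sum_j\pi_j\ge\pi_i/(2W).
\]
Return $i$ with probability $\min\{1,\pi_i/(2Wp_i)\}$, and $\bot$ otherwise. On an
accurate query this is the ideal distribution, whatever $G$ is.

So the real and ideal runs can be coupled to agree until the first inaccurate
query. The weights and queries of the ideal run are independent of $G$. By
Fact~\ref{fac:tools}, Part 3, and a union bound, all of these queries are accurate
w.h.p.
\end{proof}

We may therefore treat all samplers as ideal.

\subsection{Approximation of Hessian}\label{sec:hessian}

\begin{definition}[Frame]
A $C$-frame for $v\in\R^n_{>0}$ is a pair of explicit matrices $(P,B)$ such that
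$P\approx_CH(v)^{-1}$, $B$ has $O(d\cL)$ rows, and $B^\top B\approx_2H(v)$.
\end{definition}

\begin{lemma}\label{lem:leverage}
From a $C$-frame for $v$ we can compute, in $\wt O(d^2)$ time, a matrix $Y$ with
$O(\cL)$ columns such that w.h.p.\
$\tau_i(v)\le v_i\|Y^\top a_i\|_2^2\le16C^4\tau_i(v)$ for all $i$.
\end{lemma}
\begin{proof}
We have $PB^\top BP\approx_2PH(v)P\approx_{C^2}H(v)^{-1}$. Take
$Y=2C\cdot PB^\top G^\top$, with $G$ from Fact~\ref{fac:tools}, Part 3, for
$\alpha=\log2$.
\end{proof}

\begin{lemma}[Updating a frame]\label{lem:frame}
Suppose that
\begin{itemize}
\item $(P,B)$ is a $C$-frame for $v$, where $C\ge1$ is a constant, and a sampler
stores $v$;
\item $v'\approx_{e^{\cL}}v$, and $v'$ agrees with $v$ outside a given set $S$ of
size $k\ge1$.
\end{itemize}
Then we can move the sampler to $v'$ and w.h.p.\ compute a $16C$-frame for $v'$, in
time $\wt O(\min\{N,dk\}+d^2\min\{k,d\}^{\omega-2})$.
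\end{lemma}
\begin{proof}
Interpolate geometrically to get $v=v^0,v^1,\dots,v^J=v'$ with $J=O(\cL)$ and
$v^j\approx_2v^{j-1}$. Put $H_j:=H(v^j)$. We turn a $16C$-frame
$(P_{j-1},B_{j-1})$ for $v^{j-1}$ into a $16C$-frame $(P_j,B_j)$ for $v^j$.

{\bf Computing $B_j$.} Move the sampler to $v^j$, in time $\wt O(\min\{N,dk\})$.
Apply Lemma~\ref{lem:leverage} to the old frame. The numbers
$v^j_i\|Y^\top a_i\|_2^2$ are at least $\tau_i(v^j)/2$ and sum to $O(d)$. By
Fact~\ref{fac:tools}, Part 2, $O(d\cL)$ draws give $B_j$ with
$Z_j:=B_j^\top B_j\approx_2H_j$. The draws take $\wt O(d^2)$ time.

{\bf Computing $P_j$.} If $k\ge d$, set $P_j=Z_j^{-1}$, in time $\wt O(d^\omega)$.
Now let $k<d$. Compute a matrix $U$ whose columns are a basis of the span of
$\{a_i:i\in S\}$. This takes $O(dk^{\omega-1})$ time \cite{imh82}. For $X\succ0$
define
\[
X[U]:=XU(U^\top XU)^{-1}U^\top X,\qquad X^\circ:=X-X[U].
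\]
Lagrange multipliers give
$y^\top X^\circ y=\max_{h:\,U^\top h=0}(2y^\top h-h^\top X^{-1}h)$. This has two
consequences. First, $X\mapsto X^\circ$ is monotone and homogeneous, so it
preserves each relation $\approx_a$. Second, $(H_j^{-1})^\circ$ does not depend on
$j$, because $h^\top H_jh$ does not depend on $j$ when $U^\top h=0$.

Let $P':=P_{j-1}/(64C)$. Since $P_{j-1}\approx_{64C}Z_j^{-1}$, the eigenvalues of
$P'Z_j$ lie in $[(64C)^{-2},1]$. Put $m=\lceil(64C)^2\rceil$ and
$Q_j:=\sum_{i=0}^{m-1}(I-P'Z_j)^iP'$. Then
\[
Z_j^{1/2}Q_jZ_j^{1/2}=I-(I-Z_j^{1/2}P'Z_j^{1/2})^m
\]
is symmetric with eigenvalues in $[1-1/e,1]$. Hence $Q_j\approx_4H_j^{-1}$. Using
the \emph{original} matrix $P$, so that errors do not accumulate, set
\[
P_j:=P^\circ+Q_j[U].
\]
We have $P^\circ\approx_C(H_0^{-1})^\circ=(H_j^{-1})^\circ\approx_4Q_j^\circ$.
Adding $Q_j[U]\succeq0$ gives $P_j\approx_{4C}Q_j$, and so
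$P_j\approx_{16C}H_j^{-1}$.

In this case we never form $Z_j$ or $Q_j$. We need only $Q_jU$, which takes $O(m)$
products of $P'$, $B_j$ or $B_j^\top$ with a matrix of at most $k$ columns.
Splitting into $k\times k$ blocks, these products and the assembly of $P_j$ cost
$\wt O(d^2k^{\omega-2})$.
\end{proof}

\subsection{The State at a Point}\label{sec:state}

We fix the parameters
\[
T:=\max\{121,\lceil\rho^{\eta/7}\rceil\},\quad \ell_*:=\lceil2+14/\eta\rceil,\quad
\lambda_{\min}:=\frac{\mu}{100\rho^2},\quad \lambda_{\max}:=3\beta(71T^3)^{\ell_*}.
\]
For $\lambda\in[\lambda_{\min},\lambda_{\max}]$, let $\bar\lambda$ be the power of
two in $[\lambda,2\lambda)$. There are $O(\cL)$ such powers.

\begin{definition}[State]
A state of depth $\ell\le\ell_*$ at $z\in\R^d$ consists of
\begin{itemize}
\item a vector $\kappa\in[\mu,\beta]^n$ with
$\kappa_i\approx_{K^\ell}\phi_i''(a_i^\top z)$ for all $i$;
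\item for each $\bar\lambda$, a sampler and a $(2\cdot16^\ell)$-frame for
$\kappa+\bar\lambda{\bf 1}_n$;
\item a sampler for ${\bf 1}_n$.
\end{itemize}
\end{definition}

By Fact~\ref{fac:tools}, Part 1, a state of depth $0$ can be built at any point in
$\wt O(N+d^\omega)$ time. To bound the cost of moving a state, we use that for
$r\ge1/3$,
\begin{align}\label{eq:cost}
\min\{N,dr^2\}+d^2+d^2\min\{r^2,d\}^{\omega-2}=O(r^{2/3}\Lambda).
\end{align}
Indeed, the first term is at most $N^{2/3}(dr^2)^{1/3}$. The last is
$O(d^2r^{2/3})$ if $\omega\le7/3$, and at most $d^2r^{2/3}d^{\omega-7/3}$ otherwise.

\begin{lemma}[Moving a state]\label{lem:move}
Suppose we have a state of depth $\ell<\ell_*$ at $z$, and $\|x-z\|_M\le9r$ with
$r\ge1/3$. In $\wt O(r^{2/3}\Lambda)$ time we can w.h.p.\ find
$S:=\{i:|a_i^\top(x-z)|>1\}$ and obtain a state of depth $\ell+1$ at $x$. The old
state can be restored in the same time.
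\end{lemma}
\begin{proof}
We have $|S|\le\|A(x-z)\|_2^2\le81r^2$. If $N\le dr^2$, find $S$ by computing
$A(x-z)$. Otherwise call $\textsc{Draw}(x-z,81r^2)$ on the sampler for ${\bf 1}_n$
a total of $O(r^2\cL)$ times, and test each row returned. A draw returns a given
$i\in S$ with probability at least $1/(162r^2)$, so we find all of $S$ w.h.p.

Reset $\kappa_i$ to $\phi_i''(a_i^\top x)$ for $i\in S$. By stability, every other
$\kappa_i$ loses at most another factor $K$. If $S\ne\emptyset$, apply
Lemma~\ref{lem:frame} for each $\bar\lambda$. Eq.~\eqref{eq:cost} bounds the time.
We record all changes so that they can be undone.
\end{proof}

\subsection{Approximation of Gradient}\label{sec:gradient}

A bound on the gradient error in the inverse Hessian norm at $x$ would not be
enough, since $h^\top\nabla^2L(x)h$ can be much larger than the true growth along
$h$. The next lemma bounds the error by $\Psi_x$, which Lemma~\ref{lem:growth}
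controls for every $h$.

\begin{lemma}\label{lem:gradient}
Fix a constant $\alpha>0$. Suppose that
\begin{itemize}
\item $r\ge1/3$, $0<s\le r$ and $\nu\in[\lambda_{\min},\lambda_{\max}]$;
\item $\|x-z\|_M\le9r$ and $\Psi_z(x-z)\le32K\nu r^2$;
\item we have a state at $x$ and the set $S=\{i:|a_i^\top(x-z)|>1\}$.
\end{itemize}
Then in $\wt O((r/s)^2r^{2/3}\Lambda)$ time we can compute a vector
$\nabla L(x)-\nabla L(z)+e$ such that w.h.p.
\begin{align}\label{eq:error}
|e^\top h|\le\alpha\big(\Psi_x(h)+\nu\|h\|_M^2+\nu s^2\big)
\qquad\text{for all }h\in\R^d .
\end{align}
\end{lemma}
\begin{proof}
If $N\le dr^2$, compute the difference exactly. Assume now that $N>dr^2$.

{\bf The estimator.} Put $v:=\kappa+\bar\nu{\bf 1}_n$, $H:=H(v)$,
$\tau_i:=\tau_i(v)$ and
\[
t_i:=a_i^\top(x-z),\quad \Delta_i:=\phi_i'(a_i^\top x)-\phi_i'(a_i^\top z),\quad
\zeta_i:=\frac{\Delta_i}{\sqrt{\nu v_i}},\quad u_i:=\sqrt{v_i}H^{-1/2}a_i .
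\]
Then $\|u_i\|_2^2=\tau_i\le1$ and $\sum_iu_iu_i^\top=I$. We must estimate
$\sum_i\Delta_ia_i$. The terms with $i\in S$ are added exactly, in $O(dr^2)$ time.

For $i\notin S$, the function $\phi_i''$ is within a constant factor of $\kappa_i$
between $a_i^\top z$ and $a_i^\top x$. Hence, for a constant $c_1$,
\[
\zeta_i^2\le c_1^2v_it_i^2/\nu,\qquad
\sum_{i\notin S}v_it_i^2=O(\Psi_z(x-z)+\nu\|x-z\|_M^2)=O(\nu r^2).
\]
In the sampler for $v$, temporarily set the weights on $S$ to zero. Query it with
the matrix of Lemma~\ref{lem:leverage}, extended by the column $c_1(x-z)/\sqrt\nu$.
Then $\pi_i\ge\zeta_i^2+\tau_i$ for $i\notin S$, and $\sum_i\pi_i\le W$ for a known
$W=O(r^2+d)$.

Let $Q:=c_2\cL(r/s)^2$ for a large constant $c_2$, and make $m=\lceil2QW\rceil$
draws. The probability $q_i=\pi_i/(2W)$ of drawing $i\notin S$ satisfies
\begin{align}\label{eq:oversample}
mq_i\ge Q(\zeta_i^2+\tau_i).
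\end{align}
Add $\Delta_ia_i/(mq_i)$ for each draw $i\ne\bot$. The estimate is unbiased. Its
cost is $\wt O(md)$, which is within the claim by Eq.~\eqref{eq:cost}.

{\bf Concentration.} The vector $\xi:=H^{-1/2}e/\sqrt\nu$ is a sum of $m$
independent copies of $X-\mathbb EX$. Here $X=\zeta_iu_i/(mq_i)$ when $i$ is drawn,
and $X=0$ when $\bot$ is drawn. Eq.~\eqref{eq:oversample} gives
$\|X\|_2\le1/(2Q)$ by AM--GM. It also gives, for every $j\in[n]$,
\[
m\,\mathbb E\|X\|_2^2=\sum_{i\notin S}\frac{\zeta_i^2\tau_i}{mq_i}\le\frac{O(r^2)}{Q},
\qquad
m\,\mathbb E(u_j^\top X)^2=\sum_{i\notin S}\frac{\zeta_i^2(u_j^\top u_i)^2}{mq_i}\le\frac1Q .
\]
Let $\alpha'>0$ be any constant. Note that $(s/r)^2\le\min\{1,3s\}$. If $c_2$ is
large enough, Fact~\ref{fac:tools}, Part 4, shows that w.h.p.
\begin{align}\label{eq:two_norms}
\|\xi\|_2\le\alpha's\qquad\text{and}\qquad\max_{j\in[n]}|u_j^\top\xi|\le\alpha'.
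\end{align}

{\bf All directions.} Let $h\in\R^d$ be arbitrary, and put
\[
I_h:=\{j:|a_j^\top h|>1\},\qquad
V:=\sum_jv_j\min\{(a_j^\top h)^2,1\}=O(\Psi_x(h)+\nu\|h\|_M^2).
\]
Then
\begin{align*}
|e^\top h|
&=\sqrt\nu\,\Big|\sum_j(u_j^\top\xi)\sqrt{v_j}\,a_j^\top h\Big|\\
&\le\sqrt\nu\,\|\xi\|_2\Big(\sum_{j\notin I_h}v_j(a_j^\top h)^2\Big)^{1/2}
+\sqrt\nu\,\max_j|u_j^\top\xi|\Big(\sum_{j\in I_h}v_j\Big)^{1/2}\|Ah\|_2\\
&\le\alpha'\sqrt{\nu V}\,(s+\|h\|_M)\\
&\le\alpha'(V+\nu s^2+\nu\|h\|_M^2),
\end{align*}
where the first step inserts $\sum_ju_ju_j^\top=I$ into
$e^\top h=\sqrt\nu\,\xi^\top H^{1/2}h$, the second applies Cauchy--Schwarz outside
and inside $I_h$, the third uses Eq.~\eqref{eq:two_norms}, and the last is AM--GM.
A small enough $\alpha'$ gives Eq.~\eqref{eq:error}.
\end{proof}

\section{Recursive Newton Method}\label{sec:newton}

Section~\ref{sec:rule} defines the recursion. Section~\ref{sec:shrink} analyzes
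single steps and Section~\ref{sec:prox} analyzes one proximal problem.
Section~\ref{sec:induction} carries out the induction, and Section~\ref{sec:main}
concludes. Until Section~\ref{sec:main} we assume that all high probability events
occur.

\subsection{Definition and Update Rule}\label{sec:rule}

We fix the constants
\[
C_*:=8K(16K)^{\ell_*},\qquad \theta:=C_*^{-2}\le1/2,\qquad \alpha:=\theta/(40K).
\]
The call $\textsc{Solve}(z,g,\lambda,r)$ works on the $\lambda$-model $F$ with
$\nabla F(z)=g$. Its \emph{promise} is $\gap_F(z)\le\lambda r^2$, and we call $r$
its radius. It \emph{succeeds} if its output $x$ has
$\gap_F(x)\le(1-\theta)\lambda r^2$.

\begin{algorithm}[!ht]
\caption{Two mutually recursive procedures.}\label{alg:rec}
\begin{algorithmic}[1]
\Procedure{Solve}{$z,g,\lambda,r$} \Comment{A state at $z$ is available}
\If{$r\le1/3$}
\State \Return $z-Pg/C_*$, with $P$ from the frame for $\kappa+\bar\lambda{\bf 1}_n$
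\EndIf
\State $x_T\gets z$, \ $\wh x_T\gets z$
\For{$k=T\to4T-1$}
\State $y_k\gets\frac{k-1}{k+1}x_k+\frac2{k+1}\wh x_k$
\State $x_{k+1}\gets\textsc{Prox}(F,\ y_k,\ T^2\lambda,\ r/(10T^3),\ \sqrt{12}\,r)$
\State $\wh x_{k+1}\gets\wh x_k+\frac{k+1}2(x_{k+1}-y_k)$
\EndFor
\State \Return $x_{4T}$
\EndProcedure
\Procedure{Prox}{$F,y,\nu_0,s,D$} \Comment{$F$ is a $\lambda$-model, $G_\nu:=F+\frac\nu2\|\cdot-y\|_M^2$}
\State $x\gets y$, \ $\nu\gets$ the least of $\nu_0,2\nu_0,4\nu_0,\dots$ that is at least $(\beta+\lambda)D/s$
\While{$\nu>\nu_0$}
\State $\nu\gets\nu/2$, \ $E\gets\nu(2\|x-y\|_M+3s)^2$
\While{$E>\nu s^2$}
\State Obtain a state at $x$ and a vector $\wt g=\nabla G_\nu(x)+e$ \label{line:estimate}
\State $x\gets\textsc{Solve}\big(x,\ \wt g,\ \lambda+\nu,\ \sqrt{(1+\theta/8)E/(\lambda+\nu)}\big)$
\State Restore the previous state, and set $E\gets(1-\theta/2)E$
\EndWhile
\EndWhile
\State \Return $x$
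\EndProcedure
\end{algorithmic}
\end{algorithm}

Line~\ref{line:estimate} has two implementations. When Algorithm~\ref{alg:main}
calls \textsc{Prox}, we build a new state of depth $0$ and compute the gradient
exactly. When $\textsc{Solve}(z,g,\lambda,r)$ calls \textsc{Prox}, we move the
state from $z$ to $x$ by Lemma~\ref{lem:move}. We then substitute the estimate of
Lemma~\ref{lem:gradient} into Eq.~\eqref{eq:model} and add $\nu M(x-y)$.

\subsection{One Step Shrinking Lemmas}\label{sec:shrink}

\begin{lemma}[Approximate Hessian]\label{lem:step}
Let $F$ be a model with $\nabla^2F\approx_CP^{-1}$ on $\{x:F(x)\le F(z)\}$. Then
$z':=z-P\nabla F(z)/C$ satisfies $\gap_F(z')\le(1-C^{-2})\gap_F(z)$.
\end{lemma}
\begin{proof}
We may assume $g:=\nabla F(z)\ne0$. Let $t_0>0$ satisfy $F(z-t_0Pg)=F(z)$. For
$t\in[0,t_0]$, the upper bound on the Hessian gives
$F(z-tPg)\le F(z)-(t-Ct^2/2)g^\top Pg$. Hence $t_0\ge2/C$, and $t=1/C$ decreases
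$F$ by at least $g^\top Pg/(2C)$. The lower bound on the Hessian, along the segment
from $z$ to $x_F$, gives $\gap_F(z)\le Cg^\top Pg/2$.
\end{proof}

\begin{lemma}[Approximate gradient]\label{lem:perturb}
Suppose that
\begin{itemize}
\item $G$ is a $(\lambda+\nu)$-model, $\gap_G(x)\le E$ and $\nu s^2\le E$;
\item $e$ satisfies Eq.~\eqref{eq:error}, and $\wt G(x+h):=\gap_G(x+h)+e^\top h$.
\end{itemize}
Then $\gap_{\wt G}(x)\le(1+\theta/8)E$. Moreover, any $x'$ with
$\gap_{\wt G}(x')\le(1-\theta)(1+\theta/8)E$ has $\gap_G(x')\le(1-\theta/2)E$.
\end{lemma}
\begin{proof}
Let $\sigma:=\theta/8=5K\alpha$. Eq.~\eqref{eq:error} and Lemma~\ref{lem:growth}
give $|e^\top h|\le\sigma(\gap_G(x+h)+E)$ for all $h$. Hence
$\wt G\ge(1-\sigma)\gap_G-\sigma E$ everywhere, and $\wt G(x_G)\le\sigma E$. So
$|\min\wt G|\le\sigma E$, which proves the first claim. For the second,
\[
(1-\sigma)\gap_G(x')\le\gap_{\wt G}(x')+2\sigma E\le(1-\theta+3\sigma)E
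\le(1-\sigma)(1-\theta/2)E. \qedhere
\]
\end{proof}

\subsection{Proximal Step}\label{sec:prox}

Let $p_\nu$ be the minimizer of $G_\nu$, and put $\Gamma:=\|p_{\nu_0}-y\|_M$. A
\emph{pass} is one execution of the body of the inner loop of \textsc{Prox}. A pass
is \emph{good} if its error $e$ satisfies Eq.~\eqref{eq:error}, and its call to
\textsc{Solve} succeeds provided that the promise holds.

\begin{lemma}\label{lem:prox}
Suppose that $\|y-x_F\|_M\le D$. Then $\Gamma\le D$, and the following hold.
\begin{itemize}
\item Part 1. If all earlier passes were good, then at the start of a pass
\[
\gap_{G_\nu}(x)\le E\le\nu(2\Gamma+6s)^2,\qquad
\gap_F(x)+\tfrac\nu2\|x-y\|_M^2\le E+\tfrac\nu2D^2 .
\]
The call made in this pass has radius at most $3\Gamma+7s$. Its promise holds if
$e$ satisfies Eq.~\eqref{eq:error}.
\item Part 2. If all passes are good, the output satisfies
$\gap_{G_{\nu_0}}(x)\le\nu_0s^2$. Each value of $\nu$ takes $O(\log(2+D/s))$ passes.
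\end{itemize}
\end{lemma}
\begin{proof}
The inequality $G_{\nu_0}(p_{\nu_0})\le G_{\nu_0}(x_F)$ gives $\Gamma\le D$. Let
$a=p_\nu-y$ and $a'=p_{2\nu}-y$. We have $\nabla F(p_\nu)=-\nu Ma$ and
$\nabla F(p_{2\nu})=-2\nu Ma'$, so monotonicity of $\nabla F$ gives
$(2a'-a)^\top M(a-a')\ge0$. Thus $\|a\|_M^2+2\|a'\|_M^2\le3\|a\|_M\|a'\|_M$, that is,
\begin{align}\label{eq:path}
\|p_{2\nu}-y\|_M\le\|p_\nu-y\|_M\le2\|p_{2\nu}-y\|_M .
\end{align}

We claim that $\gap_{G_\nu}(x)\le\nu s^2$ whenever the outer loop is tested. At the
start, strong convexity and smoothness give
\[
\gap_{G_\nu}(y)\le\frac{\nabla F(y)^\top M^{-1}\nabla F(y)}{2\nu}
\le\frac{(\beta+\lambda)^2D^2}{2\nu}\le\nu s^2 .
\]
Suppose the claim holds for $2\nu$. Then $\|x-p_{2\nu}\|_M\le\sqrt2s$, and
\begin{align*}
\gap_{G_\nu}(x)
&\le G_{2\nu}(x)-G_{2\nu}(p_\nu)+\tfrac\nu2\|p_\nu-y\|_M^2\\
&\le2\nu s^2+2\nu(\|x-y\|_M+\sqrt2s)^2\\
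&\le\nu(2\|x-y\|_M+3s)^2,
\end{align*}
where the first step uses $G_\nu(x)\le G_{2\nu}(x)$ and the second uses
Eq.~\eqref{eq:path}. The right side is the initial value of $E$. It is at most
$\nu(2\Gamma+6s)^2$, because Eq.~\eqref{eq:path} gives
$\|x-y\|_M\le\Gamma+\sqrt2s$.

The model handed to \textsc{Solve} is the function $\wt G$ of
Lemma~\ref{lem:perturb} for $G=G_\nu$. That lemma gives the promise, and shows that
a good pass preserves $\gap_{G_\nu}(x)\le E$. So the inner loop restores the claim
after $O(\log(2+D/s))$ passes. Each radius is at most
$\sqrt{17/16}\,(2\Gamma+6s)\le3\Gamma+7s$. The last inequality displayed in Part 1
follows from $G_\nu(x)\le G_\nu(x_F)+E$.
\end{proof}

\subsection{Induction}\label{sec:induction}

\begin{definition}[Valid call]
A call $\textsc{Solve}(z,g,\lambda,r)$ is valid at depth $\ell$ if its promise
holds, it has a state of depth $\ell$ at $z$, and
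\[
r\le20\rho\,T^{-\ell/2},\qquad\lambda\ge\lambda_{\min},\qquad
\beta+\lambda\le3\beta(71T^3)^\ell .
\]
Its children are the calls to \textsc{Solve} made directly by its calls to
\textsc{Prox}.
\end{definition}

\begin{lemma}\label{lem:induction}
Every valid call of depth $\ell\le\ell_*$ succeeds. If $r\le1/3$, it takes
$O(d^2)$ time. Otherwise the following hold.
\begin{itemize}
\item Part 1. It has $O(T\cL^2)$ children, and all are valid at depth $\ell+1$.
\item Part 2. Their radii satisfy $\sum_jr_j^{2/3}=O(\cL^2r^{2/3})$.
\item Part 3. It spends $\wt O(T^7r^{2/3}\Lambda)$ time outside its children.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Small radius.} Let $r\le1/3$. Every $x$ with $F(x)\le F(z)$ has
$\|x-x_F\|_M\le\sqrt2r$, and so $\|A(x-z)\|_\infty\le2\sqrt2r<1$. On this set
\[
\nabla^2F\approx_{4K^{\ell+1}}H(\kappa+\bar\lambda{\bf 1}_n)\approx_{2\cdot16^\ell}P^{-1}.
\]
Lemma~\ref{lem:step} with $C=C_*$ shows that the call succeeds. This covers depth
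$\ell_*$, where $r\le20\rho\,T^{-1-7/\eta}\le20/121$.

We now use downward induction on $\ell$. Let $r>1/3$, $\nu_0=T^2\lambda$ and
$s=r/(10T^3)$.

{\bf The potential.} Define
\[
\Phi_k:=\frac{k^2}{2\nu_0}\gap_F(x_k)+\|\wh x_k-x_F\|_M^2 .
\]
The promise gives $\Phi_T\le r^2/2+2r^2$. Fix $k$, let
$G:=F+\frac{\nu_0}2\|\cdot-y_k\|_M^2$, and let $p$ be its minimizer. Suppose that
$x_{k+1}$ is any point with $\gap_G(x_{k+1})\le\nu_0s^2$. Then
$\|x_{k+1}-p\|_M^2\le2s^2$. For every $u\in\R^d$, Young's inequality gives
\[
\nu_0\|u-x_{k+1}\|_M^2\le(\nu_0+\lambda)\|u-p\|_M^2+2\nu_0(1+T^2)s^2 .
\]
Since $G$ is a $(\nu_0+\lambda)$-model, it follows that
\[
G(x_{k+1})+\tfrac{\nu_0}2\|u-x_{k+1}\|_M^2\le G(u)+2\nu_0T^2s^2 .
\]
Take $u=\frac{k-1}{k+1}x_k+\frac2{k+1}x_F$. By convexity and the update rule,
\[
\gap_F(u)\le\tfrac{k-1}{k+1}\gap_F(x_k),\quad
u-y_k=\tfrac2{k+1}(x_F-\wh x_k),\quad
u-x_{k+1}=\tfrac2{k+1}(x_F-\wh x_{k+1}).
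\]
Substitute these, multiply by $(k+1)^2/(2\nu_0)$, and use $k^2-1\le k^2$ and
$T\le k+1\le4T$. This gives
\[
\Phi_{k+1}+\tfrac{T^2}4\|x_{k+1}-y_k\|_M^2\le\Phi_k+16T^4s^2 .
\]
The error terms of all $3T$ steps sum to at most $r^2/2$. So if the proximal
problems before step $k$ were solved to accuracy $\nu_0s^2$, then
\begin{align}\label{eq:potential}
\Phi_k+\frac{T^2}4\sum_{j=T}^{k-1}\|x_{j+1}-y_j\|_M^2\le3r^2 .
\end{align}

{\bf Proof of Part 1.} We show, in the order of execution, that every pass is good
and that its call is valid. Consider a pass in step $k$, and assume this for all
earlier passes. By Lemma~\ref{lem:prox}, Part 2, applied to the earlier steps,
Eq.~\eqref{eq:potential} holds for $k$. It gives $\gap_F(x_k)\le6\lambda r^2$ and
$\|\wh x_k-x_F\|_M^2\le3r^2$. Hence $\|y_k-x_F\|_M\le\sqrt{12}\,r$, as
Lemma~\ref{lem:prox} requires.

The potential argument also applies with the exact minimizer $p$ in place of
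$x_{k+1}$. So $\Gamma_k:=\|p-y_k\|_M$ satisfies $\Gamma_k\le\sqrt{12}\,r/T$. By
Lemma~\ref{lem:prox}, Part 1, we have $E\le\nu r^2$ and
\[
\gap_F(x)+\tfrac\nu2\|x-y_k\|_M^2\le7\nu r^2 .
\]
The triangle inequality through $y_k$ and $x_F$, and Lemma~\ref{lem:growth}, now give
\[
\|x-z\|_M\le(\sqrt{14}+\sqrt{12}+\sqrt2)r\le9r,\qquad
\Psi_z(x-z)\le4K(\lambda r^2+7\nu r^2)\le32K\nu r^2 .
\]
The initial choice of $\nu$ gives $\lambda\le\nu\le70T^3(\beta+\lambda)$. Thus
Lemmas~\ref{lem:move} and~\ref{lem:gradient} apply, and $e$ satisfies
Eq.~\eqref{eq:error}.

The child therefore has a state of depth $\ell+1$, and its promise holds. Its
radius is at most $3\Gamma_k+7s\le11r/T\le r/\sqrt T$, and
$\beta+\lambda+\nu\le71T^3(\beta+\lambda)$. So it is valid at depth $\ell+1$. By the
induction on depth it succeeds, and the pass is good.

Each of the $3T$ steps uses $O(\cL)$ values of $\nu$, hence $O(\cL^2)$ passes.
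Finally, Eq.~\eqref{eq:potential} for $k=4T$ gives
$\gap_F(x_{4T})\le\frac38\lambda r^2$, so the call succeeds.

{\bf Proof of Part 2.} We have $\Gamma_k\le\|x_{k+1}-y_k\|_M+\sqrt2s$. So
Eq.~\eqref{eq:potential} gives $\sum_k(3\Gamma_k+7s)^2=O(r^2/T^2)$. By H\"older's
inequality,
\[
\sum_{k=T}^{4T-1}(3\Gamma_k+7s)^{2/3}\le(3T)^{2/3}\cdot O(r^2/T^2)^{1/3}=O(r^{2/3}).
\]
Step $k$ has $O(\cL^2)$ children, each of radius at most $3\Gamma_k+7s$.

{\bf Proof of Part 3.} Since $r/s=10T^3$, Lemmas~\ref{lem:move}
and~\ref{lem:gradient} cost $\wt O(T^6r^{2/3}\Lambda)$ per pass. All other work
takes $\wt O(d^2)$ time per pass or step. There are $O(T\cL^2)$ passes.
\end{proof}

\subsection{Main Result}\label{sec:main}

We first state the result for all stable losses, and then specialize it.

\begin{theorem}\label{thm:stable}
Fix $K\ge1$ and $\eta\in(0,1)$. Let $L$ be a $(K,\mu,\beta)$-stable loss with
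minimizer $x^*$. Suppose we are given $x_0\in\R^d$,
$\rho\ge\max\{1,\|A(x_0-x^*)\|_2\}$ and $\epsilon,\delta\in(0,0.1)$. Then
Algorithm~\ref{alg:main}, run on $L$, takes time
\begin{align}\label{eq:time}
\wt O\big(N+d^\omega+\rho^{2/3+\eta}(N^{2/3}d^{1/3}+d^2+d^{\omega-1/3})\big)
+O((N+d^2)\log(1/\epsilon)).
\end{align}
With probability at least $1-\delta$, its output satisfies
$\|A(\wt x-x^*)\|_2\le\epsilon$.
\end{theorem}
\begin{proof}
{\bf Global phase.} The loss $L$ is a $0$-model and $\|x_0-x^*\|_M\le2\rho$. So
Lemma~\ref{lem:prox} applies with $\nu_0=\lambda_{\min}$, $s=D=2\rho$ and $e=0$.
Here $\lambda_{\min}\le\nu\le2\beta$, and each radius is at most
$3\Gamma+7s\le20\rho$. Taken in order, each of the $O(\cL)$ calls to
\textsc{Solve} is therefore valid at depth $0$, and it succeeds by
Lemma~\ref{lem:induction}. The output $x$ of this phase satisfies
\[
\gap_L(x)\le\nu_0s^2+\nu_0D^2/2=0.06\mu\le\mu/9 .
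\]

The states and gradients at depth $0$ cost $\wt O(N+d^\omega)$ in total. By Part 2
of Lemma~\ref{lem:induction}, the sum of $r^{2/3}$ over all calls of depth $\ell$
is $O(\cL^{2\ell+1}\rho^{2/3})$. Charge each call with $r\le1/3$ to the pass that
made it. Since $\ell\le\ell_*=O(1)$, Part 3 bounds the time of the whole recursion by
\[
\wt O(T^7\rho^{2/3}\Lambda)=\wt O(\rho^{2/3+\eta}\Lambda).
\]

{\bf Local phase.} Every $x'$ with $L(x')\le L(x)$ has
$\|A(x'-x^*)\|_2\le\sqrt2/3$, and so $\|A(x'-x)\|_\infty<1$. Hence
$\nabla^2L\approx_{2K}P^{-1}$ on this set. By Lemma~\ref{lem:step}, each step
multiplies the gap by at most $1-(2K)^{-2}$, at a cost of $O(N+d^2)$. After
$O(\log(1/\epsilon))$ steps the gap is at most $\mu\epsilon^2/2$, which gives
$\|A(\wt x-x^*)\|_2\le\epsilon$.

{\bf Failure probability.} With ideal samplers, each randomized step uses fresh
randomness, so its guarantee holds w.h.p.\ conditionally on the past. There are
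$(n\rho\cL)^{O(1)}$ such steps and sampler operations. A union bound, which
includes the couplings of Lemma~\ref{lem:sampler}, makes the total failure
probability at most $\delta$. We stop any run that exceeds the time bound.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Fix $\gamma,\eta\in(0,1)$. Suppose that
\begin{itemize}
\item $f\in\{\exp,\cosh,\sinh\}$, and $A\in\R^{n\times d}$ has full column rank and
no zero row;
\item $b,w\in\R^n$ and $\mu>0$ satisfy $w_i^2\ge(1/8+\gamma)b_i^2+c_f+\mu$ for all
$i\in[n]$;
\item $x^*$ solves Eq.~\eqref{eq:problem}, and we are given $x_0$ and
$\rho\ge\max\{1,\|A(x_0-x^*)\|_2\}$.
\end{itemize}
For $\epsilon,\delta\in(0,0.1)$, Algorithm~\ref{alg:main} runs in the time of
Eq.~\eqref{eq:time}, where $\wt O$ hides a factor polylogarithmic in
$n\rho(2+\|b\|_2+\|w\|_\infty)^2/(\mu\delta)$. With probability at least
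$1-\delta$ its output satisfies $\|A(\wt x-x^*)\|_2\le\epsilon$, and hence
$\|\wt x-x^*\|_2\le\epsilon/\sigma_{\min}(A)$. For $R\ge1$, the following choices
are allowed.
\begin{itemize}
\item Part 1. If $\|A\|\le R$ and $\|x^*\|_2\le R$, take $x_0=0$ and $\rho=R^2$.
\item Part 2. If $w_i^2\ge0.5b_i^2+1$ for all $i$, take $x_0=0$ and $\rho=2\sqrt n$.
\item Part 3. Under the hypotheses of either version of the main theorem of
\cite{lsz23}, take $\gamma=3/8$, $\mu=l/R^2$ and $\rho=1$. Start from $0$ if
$\mu\ge\sqrt n+R$, and from their initial point otherwise.
\end{itemize}
\end{theorem}
\begin{proof}
The guarantee is Theorem~\ref{thm:stable}, applied to the loss of
Lemma~\ref{lem:stable}.

{\bf Proof of Part 1.} We have $\|Ax^*\|_2\le\|A\|\cdot\|x^*\|_2\le R^2$.

{\bf Proof of Part 2.} This is Lemma~\ref{lem:radius}, Part 2.

{\bf Proof of Part 3.} Both versions imply Eq.~\eqref{eq:warm} and
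$w_i^2\ge0.5b_i^2+c_f+\min\{l,l/\sigma_{\min}(A)^2\}$. Since
$\sigma_{\min}(A)\le R$, the weights are $(3/8,l/R^2)$-admissible. If
$\mu\ge\sqrt n+R$, then $\|Ax^*\|_2\le1$ by Lemma~\ref{lem:radius}, Part 1.
Otherwise $l<R^2(\sqrt n+R)$, and Eq.~\eqref{eq:warm} gives
\[
\|A(x_0-x^*)\|_2\le0.1R^3(1+R)e^{-6R^2}\le1. \qedhere
\]
\end{proof}

\end{document}
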